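# Identifying effects of multiple treatments with one binary auxiliary variable under rank similarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric methods for unmeasured confounding usually require auxiliary variables as rich as the treatments or as rich as the confounder. We show that, with multiple treatments, one binary variable can suffice for a continuous confounder of any finite dimension. We assume that the treatment-confounder distribution is identified up to a relabeling of the confounder, that the outcome is continuous and rank similar, and that changing the treatments can tilt the conditional distribution of the confounder by every small cubic polynomial. Given enough treatments, the last condition holds in cubic factor models with normal errors and in some linear factor models with nonnormal errors. Under a common support condition, one relevant binary instrument or proxy then identifies the potential outcome distributions, without a parametric outcome model. The proof rests on a completeness result for curved exponential families.

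We prove three companion results. For a bounded outcome whose mean depends on the treatments through $k$ unknown smooth indices, $2k+1$ auxiliary levels suffice under tilts of degree $4k+1$ and a stronger relevance condition, and this count is sharp. In generic nonlinear factor models with normal errors and a $q$-dimensional continuous confounder, $4q+1$ treatments and a binary instrument suffice if the outcome is rank similar and its rank satisfies a completeness condition. In quartic factor models with normal errors, under rank similarity and regularity conditions, one null treatment of unknown identity can replace a null majority.

## 1 Introduction

Unmeasured confounding can be removed only with additional information, and a basic question is how much is needed. The usual answers count dimensions. Nonparametric instrumental variable methods need instruments as rich as the treatments, and proxy methods need proxies as rich as the confounder. Many studies have far less: one randomized encouragement, one genetic variant, or one binary negative control.

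Miao, Hu, Ogburn and Zhou (2023) showed that dependence among multiple treatments lowers the requirement. With $p$ treatments and a $q$-dimensional confounder, their auxiliary variables approach needs about $q$ instruments instead of $p$. Their null treatments approach needs more than half of the confounded treatments to have no effect. Both rest on completeness conditions, which a variable with finitely many levels cannot meet when the confounder is continuous.

This paper shows that the requirement need not grow with either $p$ or $q$. If the treatments preserve the distribution of outcome ranks given the confounder, the active treatments themselves can supply the variation that completeness asks of the auxiliary variables.

### 1.1 Related work

Wang and Blei (2019) proposed learning the confounder from multiple treatments. D'Amour (2019) showed that even a known treatment-confounder distribution leaves the effects unidentified, because the copula between outcome and confounder is free. Zheng, D'Amour and Franks (2021) use that copula as a sensitivity parameter. Point identification has been obtained with parametric outcome models by Kong, Yang and Wang (2022), by Shuai et al. (2023), and, for a categorical confounder, by Saha, Bates and Shah (2026). Our framework, including the equivalence assumption, is that of Miao et al. (2023).

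Rank similarity is due to Chernozhukov and Hansen (2005), whose instrument must be as rich as the treatment. Torgovitsky (2015), D'Haultfœuille and Février (2015), and Gunsilius (2023) obtain identification with a binary instrument by iterating an identified first-stage map toward its fixed points. A pure location shift has no fixed point, and these arguments do not cover proxies. Feng (2020) supplements a coarse instrument with covariates when the treatment is discrete. Like these authors, and Athey and Imbens (2006), we use the invariance of ranks to monotone transformations.

Curved exponential families can have infinitely many linearly independent unbiased estimators of zero (Wijsman, 1958). Hoeffding (1977) found only finitely many in nonparametric families defined by finitely many moment constraints. Lemma 1 below reaches a conclusion like Hoeffding's for certain finite-dimensional curved families.

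### 1.2 Contribution

Theorem 1 shows that a binary auxiliary variable identifies the outcome-confounder copula, and hence the effects. It assumes equivalence, rank similarity, a cubic variation condition, and relevance. It holds for every outcome model meeting these assumptions, with no genericity qualification, and it uses outcomes only near one treatment value. We know of no earlier result that identifies a nonparametric outcome model under a continuous multivariate confounder from one binary proxy or one binary shift instrument.

Theorem 2 covers discrete outcomes under an index restriction and gives the exact number of auxiliary levels needed. Theorem 3 replaces cubic variation by two completeness conditions. Theorem 4 needs only one null treatment, of unknown identity, in a quartic normal factor model with a regular rank-similar outcome. Section 5 gives a consistent estimator. Proofs are in the supplement.

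## 2 Preliminaries and challenges to identification

Let $X\in\mathbb R^p$ be the treatments, $Y$ the outcome, $U\in\mathbb R^q$ the unmeasured confounder, and $Z$ an auxiliary variable with finitely many levels. Observed covariates are suppressed. Let $F_x$ be the distribution function of the potential outcome $Y(x)$. Write $\pi$ for the law of $U$, $\pi_{x,z}$ for its law given $(X,Z)=(x,z)$, and $\pi(g)=\int g\,d\pi$. Conditional laws are taken to be weakly continuous in the continuous components of $x$, so identities between them hold at every $x$.

**Assumption 1.**

1. *Consistency and ignorability:* $Y=Y(X)$ and $Y(x)\perp X\mid U$.
2. *Positivity:* for all $(x,z)$, $\mathrm{pr}(Z=z\mid X=x)>0$, and $\pi_{x,z}$ has the same null sets as $\pi$.
3. *Exclusion:* $Z\perp Y\mid (X,U)$.
4. *Equivalence:* two laws of $(X,Z,U)$ in the model that give the same law of $(X,Z)$ differ only by an invertible measurable transformation of $U$.

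Call a law of $(X,Z,U)$ in the model *admissible* if it reproduces the law of $(X,Z)$. Under Assumption 1,
$$
F(y\mid x,z)=\int F(y\mid x,u)\,\pi_{x,z}(du),\qquad F_x(y)=\int F(y\mid x,u)\,\pi(du). \tag{1}
$$
Relabeling $U$ changes neither integral. We may therefore fix any admissible law and treat $\pi$ and $\pi_{x,z}$ as known.

For binary $Z$ and fixed $(x,y)$, the first identity gives two equations for an unknown function of $u$. Equations at different values of $x$ must be linked if that function is to be recovered. Rank similarity provides the link without restricting the form of $x\mapsto F_x$.

## 3 Identification with a binary auxiliary variable

### 3.1 The rank similarity and variation assumptions

Let $\mathcal P_D$ be the space of polynomials on $\mathbb R^q$ of degree at most $D$ with zero constant term. A set $\mathcal X_0$ of treatment values has *variation of degree $D$ at $x_0$* if there are an open ball $\Theta\subset\mathcal P_D$ centered at $0$ and a smooth map $\theta\mapsto x(\theta)\in\mathcal X_0$, with $x(0)=x_0$, such that
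$$
\pi_{x(\theta),z}(du)\propto e^{\theta(u)}\,\pi_{x_0,z}(du)\qquad\text{for all }\theta\in\Theta\text{ and all }z. \tag{2}
$$
This need hold in only one coordinate system for $U$, which the analyst need not know. Put $w_z=d\pi_{x_0,z}/d\pi$. For $Z\in\{0,1\}$, put $r=w_1/w_0$.

**Assumption 2.**

1. *Rank similarity:* for $x\in\mathcal X_0$, $F_x$ is continuous, and the distribution function $G(\cdot\mid u)$ of the rank $R=F_x\{Y(x)\}$ given $U=u$ does not depend on $x$.
2. *Cubic variation:* $\mathcal X_0$ has variation of degree 3 at $x_0$.
3. *Relevance:* either (a) $r(U)$ has no atoms, or (b) $U$ and $Z$ are dependent given $X=x_0$, and $G(\cdot\mid u)$ is strictly increasing on $[0,1]$ for almost every $u$.

Rank similarity holds if $Y(x)=\psi\{x,h(U,e)\}$, where $h(U,e)$ is a continuously distributed scalar and $\psi$ is strictly increasing in it. The functions $\psi$ and $h$ are otherwise arbitrary. The monotonicity in (b) says that the support of $Y(x)$ is the same at all values of the confounder.

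Our main example is the nonlinear factor model
$$
X=a(U)+\eta Z+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\qquad \varepsilon\perp(U,Z). \tag{3}
$$
Here $U$ has compact support, $a$ is continuous and one-to-one, and $\Sigma$ is positive definite. The analyst knows either that $Z\perp U$ (an instrument), or that $\eta=0$ and $\mathrm{pr}(Z=z\mid U)>0$ (a proxy). The quantities $a,\eta,\Sigma$ and the law of $(U,Z)$ are otherwise unknown.

**Proposition 1.** *In model (3):*

1. *Equivalence holds, even if $q$ is unknown.*
2. *If the span of $1,a_1,\dots,a_p$ contains $\mathcal P_D$, then every neighborhood of every $x_0$ has variation of degree $D$ at $x_0$.*
3. *For a binary instrument, $r(u)\propto\exp\{-\eta^{\mathrm T}\Sigma^{-1}a(u)\}$.*

Cubic variation thus holds in any cubic polynomial or cubic spline factor model whose loadings have full column rank. In the polynomial case this takes $\binom{q+3}{3}-1$ treatments, which is three when $q=1$. The nonlinear loadings can be arbitrarily small, and $\Sigma$ need not be diagonal. Nonnormal errors can produce the same variation in a linear model.

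**Example 1.** Let $X=\alpha U+\eta Z+\varepsilon$, with $U,Z,\varepsilon_1,\dots,\varepsilon_p$ independent. Suppose $U$ has a density and finite variance, $\varepsilon_j$ has density proportional to $\exp(-t^4/\sigma_j^4)$, and $p\ge\binom{q+3}{3}$. Let the binary instrument shift only $X_1$.

The log likelihood of $(x_2,\dots,x_p)$ is a quartic in $u$ whose fourth-degree part is free of $x$. Its derivative in $x_j$ is a multiple of $(x_j-\alpha_ju)^3$, where $\alpha_j$ is the $j$th row of $\alpha$. Cubes of affine functions span the cubics. Hence, for almost every $(\alpha,x_0)$, these derivatives span $\mathcal P_3$ modulo constants, and the implicit function theorem gives (2). Also $\log r$ is a nonconstant polynomial, so $r(U)$ has no atoms.

For equivalence, regression on $Z$ identifies $\eta$. The error variances are identified if deleting any row of $\alpha$ leaves two disjoint submatrices of rank $q$ (Anderson and Rubin, 1956, Theorem 5.1), which holds for almost every $\alpha$. The characteristic function of $\varepsilon$ is analytic, so deconvolution then gives the law of $\alpha U$.

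### 3.2 Identification

Define the observable curve $\Gamma_x:[0,1]\to[0,1]$ by
$$
F(y\mid x,1)=\Gamma_x\{F(y\mid x,0)\}.
$$
This is the probability-probability plot of the two auxiliary groups at treatment value $x$. Under rank similarity, the treatment applies the same monotone transformation to both groups. The curve is therefore free of the treatment effect and reflects only confounding.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $Z\in\{0,1\}$. For any admissible law and any $y$, the equations*
$$
\pi_{x,1}(g)=\Gamma_x\{\pi_{x,0}(g)\}\quad\text{for all }x\in\mathcal X_0, \tag{4}
$$
$$
\pi_{x_0,0}(g)=F(y\mid x_0,0) \tag{5}
$$
*have exactly one solution $g$ with $0\le g\le1$, up to null sets. It is $g(u)=F(y\mid x_0,u)$, and*
$$
\mathrm{pr}\{Y(x_0)\le y\}=\pi(g).
$$
*Moreover, $F_x$ is identified for every $x\in\mathcal X_0$.*

Rank similarity is needed only along the values $x(\theta)$. Suppose a block of treatments supplies cubic variation while the others are held fixed. The theorem can then be applied separately at each value of the others, so those others may interact with $U$ in any way.

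To see why the theorem holds, let $\delta$ be the difference of two solutions. Since $\Gamma_x$ is increasing, $\pi_{x,0}(\delta)$ and $\pi_{x,1}(\delta)$ always have the same sign. They therefore vanish on a common hypersurface. The following lemma shows that such a hypersurface determines the integrand up to a constant factor.

**Lemma 1.** *Let $\pi$ be a probability measure on $\mathbb R^q$, and let $\Theta\subset\mathcal P_D$ be open. Let $K\subset\Theta$ be a nonempty smooth submanifold of codimension $c\ge0$, where $D\ge 2c+1$. Then the functions $g$ satisfying*
$$
\pi(|g|e^\theta)<\infty\ \text{ for all }\theta\in\Theta,\qquad \pi(ge^\theta)=0\ \text{ for all }\theta\in K
$$
*form a space of dimension at most $c$, modulo null functions.*

The case $c=0$ is ordinary completeness of an exponential family. The degree cannot be lowered in general. For $q=1$ and $D=2c$, the even polynomials have codimension $c$, and they annihilate every bounded odd function when $\pi$ is uniform on $[-1,1]$.

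Neither relevance nor the variation condition can be dropped from Theorem 1.

**Proposition 2.**

1. *If $Z\perp U\mid X$ and $\pi_{x_0,z}\ne\pi$, then Assumption 1 and rank similarity do not identify $F_{x_0}$.*
2. *For $q\ge2$, Theorem 1 is false if degree 3 is replaced by degree 1.*

### 3.3 Discrete outcomes

For a bounded outcome of any type, replace rank similarity by
$$
E(Y\mid X=x,U=u)=h\{s(x),u\},\qquad x\in\mathcal X_0. \tag{6}
$$
Here $s$ is an unknown smooth map into $\mathbb R^k$, and $h$ is unknown and continuous in its first argument. For example, $Y(x)=1\{R\le s(x)\}$ has $k=1$ when $R$ is continuously distributed given $U$.

**Theorem 2.** *Suppose Assumption 1 holds and $Z$ has $L$ levels. Suppose no nontrivial linear combination of the $w_z$ vanishes on a set of positive $\pi$-probability.*

1. *If $L\ge2k+1$ and $\mathcal X_0$ has variation of degree $4k+1$ at $x_0$, then $E\{Y(x_0)\}$ is identified under (6).*
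2. *In model (3), suppose $L\le2k$ and $\pi$ is not a linear combination of the $\pi_{x_0,z}$. Then there are two binary outcome models that satisfy (6) near $x_0$, give the same observed distribution, and give different values of $E\{Y(x_0)\}$.*

For an instrument in model (3), the condition on the $w_z$ holds whenever $\eta^{\mathrm T}\Sigma^{-1}a(U)$ has no atoms, because a nontrivial exponential sum has finitely many real zeros. Under variation of degree 5, one three-level genotype can thus suffice for a binary threshold outcome, whatever the value of $q$. Part 2 also shows that some outcome restriction is in general unavoidable when $Z$ has finitely many levels.

### 3.4 Factor models without polynomial variation

The components of a general nonlinear factor model need not span any nonconstant polynomial. A second argument handles such models.

Take $n$ independent units with the same treatment value $x\in\mathcal X_0$ and auxiliary values $z_1,\dots,z_n$. Let $W_n(u_1,\dots,u_n)$ be the probability that the first has the largest rank, given their confounders. Rank similarity makes $W_n$ free of $x$, so
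$$
\mathrm{pr}\Big(Y_1>\max_{i\ge2}Y_i\ \Big|\ x,z_1,\dots,z_n\Big)=\int W_n\,d\pi_{x,z_1}\cdots d\pi_{x,z_n}. \tag{7}
$$
This is a linear integral equation in which $x$ may vary.

**Assumption 3.**

1. *Fourth-order completeness:* let $\Delta(u_1,\dots,u_4)$ be bounded and symmetric in its last three arguments. If $\int\Delta\,d\pi_{x,z_1}\cdots d\pi_{x,z_4}=0$ for all $x\in\mathcal X_0$ and all $z_i\in\{0,1\}$, then $\Delta=0$ almost everywhere.
2. *Rank completeness:* if $h$ is bounded and $E\{h(R)\mid U\}=0$, then $h(R)=0$ almost surely.

The first condition is related to the symmetric completeness of Mandelbaum and Rüschendorf (1987). The second holds, for example, if $R$ is a strictly increasing function of $v(U)+e$, where $e$ is independent normal noise and $v(U)$ has no atoms.

**Theorem 3.** *Under Assumption 1, rank similarity on $\mathcal X_0$, and Assumption 3, $F_x$ is identified for every $x\in\mathcal X_0$. Uniqueness holds among all rank-similar outcome models, whether or not they satisfy rank completeness.*

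**Proposition 3.** *In model (3), let $p\ge4q+1$ and $a=a_0+\alpha\varphi$. Here $a_0$ is any locally Lipschitz map, and $\varphi(u)$ lists the monomials of degrees 1 to 4. For Lebesgue-almost every $\alpha$, the map $a$ is one-to-one, and fourth-order completeness holds on every neighborhood of $x_0$ provided $r(U)$ has no atoms. For an instrument with $\eta\neq0$ and an atomless confounder, that proviso also holds for almost every $\alpha$.*

### 3.5 A comparison to existing approaches

| Approach | Auxiliary information | Outcome model | Treatment-confounder model |
|---|---|---|---|
| Chernozhukov and Hansen (2005) | instrument as rich as $X$ | rank similar | unspecified |
| Miao, Geng and Tchetgen Tchetgen (2018) | two proxies, each as rich as $U$ | unrestricted | unspecified |
| Miao et al. (2023) | instrument or proxy as rich as $U$ | unrestricted | equivalence |
| Theorem 1 | one binary variable | rank similar | equivalence and cubic variation |

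Theorem 1 combines the outcome restriction of the first row with a treatment model of the kind used in the third. It contains neither result as a special case. Its gain is that the auxiliary information no longer scales with $X$ or $U$.

## 4 Identification with a single null treatment

A treatment known to be null can serve as $Z$. We now suppose there is no auxiliary variable, and that the analyst knows only that some treatment is null.

**Assumption 4.**

1. *Treatment model:* model (3) holds without $Z$, the span of $1,a_1,\dots,a_p$ contains $\mathcal P_4$, and no component of $\Sigma^{-1}a(U)$ has an atom.
2. *Outcome model:* rank similarity holds on $\mathbb R^p$, and $G(\tau\mid u)$ is jointly continuous and strictly increasing in $\tau$.
3. *One null treatment:* for at least one $j$, $F_x$ does not depend on $x_j$.

**Theorem 4.** *Under Assumptions 1 and 4, $F_x$ is identified for every $x$. In particular, the set of null treatments is identified.*

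When all treatments are confounded, Miao et al. (2023) allow at most $(p-q)/2$ active treatments, with an otherwise unrestricted outcome. Theorem 4 allows $p-1$ under rank similarity. The construction proving Proposition 2(1) shows that the remaining null treatment cannot be dispensed with.

Unlike the earlier proofs, this one uses extreme treatment values. It is an argument of identification at infinity, as in Chamberlain (1986).

## 5 Estimation

Theorem 1 suggests the following algorithm. Fix $y$ and a probability measure $\omega$ with full support on $\mathcal X_0$.

- **Step 1.** Estimate an admissible law, the curves $\Gamma_x$, and $F(y\mid x_0,0)$.
- **Step 2.** Choose $\hat g$ to minimize, over $0\le g\le1$ and up to an error $o_p(1)$,
$$
\hat M(g)=\big|\hat\pi_{x_0,0}(g)-\hat F(y\mid x_0,0)\big|+\int\big|\hat\pi_{x,1}(g)-\hat\Gamma_x\{\hat\pi_{x,0}(g)\}\big|\,\omega(dx).
$$
- **Step 3.** Report $\hat\pi(\hat g)$.

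Let $\|\cdot\|$ denote total variation.

**Proposition 4.** *Assume the conditions of Theorem 1, and that $x\mapsto\pi_{x,z}$ is continuous in total variation. Suppose $\hat F(y\mid x_0,0)$ is consistent and, after relabeling the confounder,*
$$
\|\hat\pi-\pi\|+\|\hat\pi_{x_0,0}-\pi_{x_0,0}\|+\int\Big(\sum_z\|\hat\pi_{x,z}-\pi_{x,z}\|+\sup_t|\hat\Gamma_x(t)-\Gamma_x(t)|\Big)\,\omega(dx)\to0
$$
*in probability. Then $\hat\pi(\hat g)\to F_{x_0}(y)$ in probability.*

No smoothness penalty on $g$ is needed, because the constraint $0\le g\le1$ provides compactness.

## 6 Discussion

Knowing the treatment-confounder distribution leaves the outcome-confounder copula free. Under rank similarity that copula is shared across treatment values. A binary auxiliary variable reveals one two-dimensional view of it at each value, and under cubic variation these views determine it.

The results have limits. Equivalence and rank similarity are substantive assumptions. We prove consistency but give no convergence rates or numerical evidence, and estimation can be expected to be difficult near the linear normal model, where identification fails. We have not determined whether quadratic variation suffices in Theorem 1, whether rank completeness can be removed from Theorem 3, or whether Theorem 4 has a version using only a bounded set of treatment values.

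---

# Supplement: proofs of propositions and theorems

We use two standard facts about Laplace transforms (Brown, 1986, Chapter 2). A transform that converges absolutely on an open set is analytic there and can be differentiated under the integral sign. If it vanishes on an open set, the underlying signed measure is zero.

A tilde marks a competing model. By equivalence, we may take it to share $\pi$ and $\pi_{x,z}$ with the true model.

## S.1 Proof of Proposition 1

Since $a(U)+\eta Z$ is bounded,
$$
t^{\mathrm T}\Sigma t=\lim_{s\to\infty}2s^{-2}\log E\exp(s\,t^{\mathrm T}X),
$$
so $\Sigma$ is identified. The vector $\eta$ is either zero or the slope in the regression of $X$ on $Z$. Deconvolution within each level of $Z$ gives the law of $(a(U),Z)$, and hence that of $(X,Z,a(U))$. Two admissible laws therefore differ by $\tilde a^{-1}\circ a$, which is a homeomorphism between the compact supports. This proves part 1.

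Bayes' rule gives
$$
\pi_{x,z}(du)\propto\exp\big\{(x-\eta z)^{\mathrm T}\Sigma^{-1}a(u)-\tfrac12a(u)^{\mathrm T}\Sigma^{-1}a(u)\big\}\,\mathrm{pr}(Z=z\mid u)\,\pi(du). \tag{S.1}
$$
Part 3 follows at once. For part 2, choose a linear map $\beta:\mathcal P_D\to\mathbb R^p$ such that $\beta(\theta)^{\mathrm T}a-\theta$ is constant in $u$, and take $x(\theta)=x_0+\Sigma\beta(\theta)$. ∎

## S.2 Proof of Lemma 1

Order the monomials by degree, and lexicographically within each degree. This order is preserved by multiplication, and each monomial has finitely many predecessors. Let $m_1\prec\dots\prec m_N$ be the monomials of degrees $1$ to $D$, and write $\theta=\sum_i\theta_im_i$.

*Step 1: a triangular chart.* Let $\rho_i$ be the rank of $(d\theta_i,\dots,d\theta_N)$ on the tangent space of $K$, with $\rho_{N+1}=0$. Choose $\theta^*\in K$ maximizing $\sum_i\rho_i$. Ranks are lower semicontinuous, so all of them are constant near $\theta^*$.

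Call $j$ *free* if $\rho_j>\rho_{j+1}$. There are $\rho_1=N-c$ free indices. Near $\theta^*$, the free differentials $d\theta_j$ with $j\ge i$ form a basis for the span of $d\theta_i,\dots,d\theta_N$. So the free coordinates give a chart for $K$, in which $\partial\theta_i/\partial\theta_j=0$ for $i>j$. Throughout this chart, for each free $j$,
$$
\partial_j\theta=m_j+\text{lower monomials}.
$$

*Step 2: moment equations.* Let $Q$ be a polynomial in $u$ whose coefficients are smooth on the chart, with leading term $m$. Then
$$
\partial_j(Qe^\theta)=(Q\,\partial_j\theta+\partial_jQ)\,e^\theta,
$$
and the new polynomial has leading term $mm_j$.

Let $S$ be the set of products of free monomials, including the empty product $1$. For $g$ as in the lemma, put $\mathcal L_g(Q)=\pi(gQe^{\theta^*})$. Differentiate the identity $\pi(ge^\theta)=0$ repeatedly along $K$. This shows that each $m\in S$ is the leading term of a polynomial annihilated by $\mathcal L_g$.

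Suppose $\mathcal L_g$ vanishes on the monomials outside $S$. By induction along the order, it then vanishes on all polynomials. The function $t\mapsto\pi(ge^{\theta^*+t^{\mathrm T}u})$ is analytic near zero and has zero Taylor series, so $g=0$. The dimension in the lemma is therefore at most the number of monomials outside $S$.

*Step 3: counting.* We adapt the usual bound on the largest gap of a numerical semigroup. At most $c$ monomials of degree at most $D$ lie outside $S$. Suppose some monomial of higher degree lies outside $S$, and choose one, $m$, of least degree $n>D$. Then $n\ge2c+2$.

For each $i=1,\dots,c+1$, factor $m$ into monomials of degrees $i$ and $n-i$. At least one factor lies outside $S$, and by minimality its degree is at most $D$. The sets $\{i,n-i\}$ are disjoint, so this yields $c+1$ distinct monomials of degree at most $D$ outside $S$. That is a contradiction. Hence at most $c$ monomials lie outside $S$. ∎

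## S.3 Proof of Theorem 1

*Step 1: existence.* Put $\Psi_{x,z}(\tau)=\pi_{x,z}\{G(\tau\mid\cdot)\}$. For $\tau'>\tau$, the function $G(\tau'\mid\cdot)-G(\tau\mid\cdot)$ is nonnegative and has $\pi$-mean $\tau'-\tau$. By positivity, $\Psi_{x,z}$ is a continuous, strictly increasing map of $[0,1]$ onto itself.

Rank similarity gives $F(y\mid x,u)=G\{F_x(y)\mid u\}$. Hence
$$
F(y\mid x,z)=\Psi_{x,z}\{F_x(y)\},\qquad \Gamma_x=\Psi_{x,1}\circ\Psi_{x,0}^{-1}. \tag{S.2}
$$
So $\Gamma_x$ is continuous and strictly increasing, and every function $G(\tau\mid\cdot)$ solves (4). For $\tau_0=F_{x_0}(y)$, the function $G(\tau_0\mid\cdot)$ also solves (5).

*Step 2: a sign change confines the discrepancy to a level set.* Let $g$ be any solution. Define
$$
\delta_\tau=g-G(\tau\mid\cdot),\qquad \Lambda_{\tau,z}(\theta)=\pi(\delta_\tau w_ze^\theta).
$$
By (2), $\Lambda_{\tau,z}(\theta)$ is a positive multiple of $\pi_{x(\theta),z}(\delta_\tau)$. Both $g$ and $G(\tau\mid\cdot)$ solve (4), so $\Lambda_{\tau,0}$ and $\Lambda_{\tau,1}$ have the same zeros.

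Suppose $\Lambda_{\tau,0}$ takes both signs on $\Theta$. The zero set of a nonzero analytic function on a ball is a locally finite union of analytic submanifolds of positive codimension (Bierstone and Milman, 1988, Section 2). An open family of parallel segments joins the positive set of $\Lambda_{\tau,0}$ to its negative set, and each segment contains a zero. Submanifolds of codimension at least two meet only a null set of these segments. So the zero set contains a submanifold $K$ of codimension one.

Lemma 1, with $c=1$ and $D=3$, shows that $\delta_\tau w_0$ and $\delta_\tau w_1$ are linearly dependent. Both are nonzero, so $\delta_\tau(r-\lambda)=0$ for some constant $\lambda$. We have shown:

> (∗) If $\Lambda_{\tau,0}$ takes both signs, then $\delta_\tau$ vanishes outside one level set of $r$.

*Step 3: a nonzero discrepancy forces a sign change.* Suppose $\delta_{\tau_0}\ne0$, and let $d\nu=\delta_{\tau_0}w_0\,d\pi$. By (5), $\nu$ has total mass zero. It is nonzero and has exponential moments, so some moment is nonzero. Let $n\ge1$ be the least degree of such a moment. The $n$th powers of linear forms span the homogeneous polynomials of degree $n$, so $\int\ell^n\,d\nu\ne0$ for some linear form $\ell$.

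The Hermite polynomials satisfy $e^{ts-s^2/2}=\sum_j\mathrm{He}_j(t)s^j/j!$. For fixed $t$, Taylor expansion in $\epsilon$ therefore gives
$$
\Lambda_{\tau_0,0}\big(\epsilon t\ell-\epsilon^2\ell^2/2\big)=\frac{\epsilon^n}{n!}\,\mathrm{He}_n(t)\int\ell^n\,d\nu+o(\epsilon^n).
$$
Since $\mathrm{He}_n$ takes both signs, so does $\Lambda_{\tau_0,0}$. By (∗), $\delta_{\tau_0}$ vanishes outside a set $\{r=\lambda\}$.

*Step 4: relevance.* Under (a), that set is null, a contradiction.

Under (b), take $\tau\ne\tau_0$ close to $\tau_0$. Then $\Lambda_{\tau,0}$ still takes both signs, so $\delta_\tau$ vanishes outside a level set of $r$. Since $\delta_\tau\to\delta_{\tau_0}$ in $L^1(\pi)$ as $\tau\to\tau_0$, the two functions are both nonzero on a set of positive probability. The two level sets must therefore coincide. But $\delta_\tau-\delta_{\tau_0}$ is nonzero almost everywhere, by strict monotonicity of $G$. Hence $r=\lambda$ almost everywhere, contradicting the dependence of $U$ and $Z$.

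Thus $g=G(\tau_0\mid\cdot)$, and $\pi(g)=F_{x_0}(y)$. Varying $y$ identifies $G$, and (S.2) then identifies $F_x$ on $\mathcal X_0$. ∎

## S.4 Proof of Proposition 2

*Part 1.* Write $\pi_x$ for $\pi_{x,z}$, which is free of $z$. Choose $h$ with $|h|\le1$, $\pi(h)=0$ and $\pi_{x_0}(h)\ne0$. For $|t|<1$, define
$$
\tilde G(\tau\mid u)=\tau+t\tau(1-\tau)h(u),\qquad \tilde\Psi_x(\tau)=\tau+t\tau(1-\tau)\pi_x(h),
$$
and $\tilde F_x=\tilde\Psi_x^{-1}\circ F(\cdot\mid x)$. The outcome model $\tilde G\{\tilde F_x(y)\mid u\}$ is rank similar and reproduces the observed distribution. However, $\tilde F_{x_0}$ varies with $t$.

*Part 2.* Take $X=\alpha U+\eta Z+\varepsilon$ and $Y=\beta^{\mathrm T}X+\delta^{\mathrm T}U+e$. Let $U\sim N(0,I_q)$, the normal errors and $Z$ be mutually independent, and let $\alpha$ satisfy the Anderson–Rubin condition in Example 1. Put $\gamma=\mathrm{cov}(X-\eta Z)^{-1}\alpha$, and choose $\eta$ with $\eta^{\mathrm T}\gamma\ne0$. All the assumptions hold, with variation of degree 1.

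Since $q\ge2$, there is $v\ne0$ with $\eta^{\mathrm T}\gamma v=0$. Because $E(U\mid X,Z)=\gamma^{\mathrm T}(X-\eta Z)$, replacing $(\beta,\delta)$ by $(\beta-t\gamma v,\delta+tv)$ preserves $E(Y\mid X,Z)$. For small $t$, the variance of $e$ can be adjusted to preserve the conditional variance as well. The observed law is then unchanged, while $\beta$ changes because $\gamma v\ne0$. ∎

## S.5 Proof of Theorem 2

*Part 1.* Let $(h,s)$ and $(\tilde h,\tilde s)$ give the same observed distribution. The smooth map
$$
\theta\mapsto\big(s\{x(\theta)\},\,\tilde s\{x(\theta)\}\big)\in\mathbb R^{2k}
$$
has locally constant rank on a dense open subset of $\Theta$. Fix $\theta'$ in that subset, and put $x'=x(\theta')$. Near $\theta'$, the fiber through $\theta'$ is a smooth submanifold $K$ of codimension $c\le2k$.

Along $K$, the difference between the two outcome regressions is the fixed bounded function
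$$
\delta(u)=\tilde h\{\tilde s(x'),u\}-h\{s(x'),u\}.
$$
So $\pi(\delta w_ze^\theta)=0$ for all $\theta\in K$ and all $z$. Since $4k+1\ge2c+1$ and $L>c$, Lemma 1 gives a nontrivial relation $\delta\sum_z\lambda_zw_z=0$. The condition on the $w_z$ forces $\delta=0$.

Let $\theta'\to0$ along a sequence. By continuity, the two regressions agree at $x_0$ for almost every $u$. Integrating against $\pi$ proves part 1.

*Part 2.* The measures $\pi$ and $\pi_{x_0,z}$ are linearly independent. So there are bounded functions $h_0,\dots,h_L$ such that $\pi(h_0)=1$, $\pi_{x_0,z}(h_0)=0$ for all $z$, and the matrix $\{\pi_{x_0,z}(h_i)\}_{z,\,i\ge1}$ is the identity. By (S.1), the linear system
$$
\pi_{x,z}\Big(h_0+\sum_{i=1}^Lc_i(x)h_i\Big)=0\quad\text{for all }z
$$
has a smooth solution near $x_0$, with $c_i(x_0)=0$.

Let $\chi$ be a small smooth function, compactly supported in that neighborhood and equal to a positive constant near $x_0$. Define
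$$
\mu=\tfrac12-\chi\sum_{1\le i\le k}c_ih_i,\qquad \tilde\mu=\tfrac12+\chi\Big(h_0+\sum_{i>k}c_ih_i\Big),
$$
omitting terms with $i>L$. These are success probabilities, and each uses at most $k$ indices near $x_0$. They give the same $\mathrm{pr}(Y=1\mid x,z)$ everywhere. Their values of $E\{Y(x_0)\}$ differ by $\chi(x_0)>0$. ∎

## S.6 Proof of Theorem 3

Independent ranks are almost surely distinct, so they are ordered in the same way as the outcomes. With positivity, this gives (7).

*Step 1: $W_3$ and $W_4$ are identified.* Fourth-order completeness gives $W_4=\tilde W_4$. For $\Delta=W_3-\tilde W_3$, apply it to
$$
\Delta'=\Delta(u_1,u_2,u_3)+\Delta(u_1,u_2,u_4)+\Delta(u_1,u_3,u_4)
$$
to get $\Delta'=0$. Let the $U_i$ be independent with law $\pi$. Each cross term in $E(\Delta'^2)$ equals $E[\{E(\Delta\mid U_1,U_2)\}^2]\ge0$. Hence $0=E(\Delta'^2)\ge3E(\Delta^2)$, and $W_3=\tilde W_3$.

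*Step 2: an isometry.* For bounded $b$, put $H_b(\tau)=E\{b(U)1(R\le\tau)\}$. This function is continuous, and $H_1(\tau)=\tau$. Conditioning on the first unit's rank gives
$$
E\{W_3\,b(U_2)b'(U_3)\}=\int_0^1H_bH_{b'}\,d\tau,\qquad E\{W_4\,b(U_2)b'(U_3)\}=\int_0^1\tau H_bH_{b'}\,d\tau. \tag{S.3}
$$

The functions $H_b$ are dense in $L^2[0,1]$. Indeed, suppose $f$ is orthogonal to all of them, and put $h(t)=\int_t^1f$. Then $E\{h(R)\mid U\}=0$, so rank completeness gives $h=0$ and $f=0$.

By (S.3), the map $H_b\mapsto\tilde H_b$ is well defined and extends to a linear isometry $T$ of $L^2[0,1]$ into itself. It satisfies $T\tau=\tau$ and $\langle Tf,\tau\,Tf'\rangle=\langle f,\tau f'\rangle$ for all $f,f'$.

*Step 3: the isometry is the identity.* If $T\tau^j=\tau^j$, then
$$
\langle T\tau^{j+1},\tau^{j+1}\rangle=\langle T\tau^{j+1},\tau\,T\tau^j\rangle=\|\tau^{j+1}\|_2^2.
$$
Since $T$ preserves norms, it follows that $T\tau^{j+1}=\tau^{j+1}$. The positive powers of $\tau$ span a dense subspace, so $T$ is the identity.

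Hence $H_b=\tilde H_b$ for every $b$, which means $G=\tilde G$. Equation (S.2) then identifies $F_x$. ∎

## S.7 Proof of Proposition 3

*Step 1: the sum determines the summands.* We use the dimension count behind probabilistic embedding theorems (Barański, Gutman and Śpiewak, 2020).

Fix $(u_1,\dots,u_4)$, and suppose $(v_1,\dots,v_4)$ is not a permutation of it. Power sums of degrees at most four determine a four-point multiset, by Newton's identities applied to each linear projection. So $\sum_i\{\varphi(v_i)-\varphi(u_i)\}$ has a nonzero coordinate, say the $j$th.

Fix all columns of $\alpha$ except the $j$th. The equation $\sum_ia(v_i)=\sum_ia(u_i)$ expresses that column as a locally Lipschitz function of $(v_1,\dots,v_4)\in\mathbb R^{4q}$. Since $p>4q$, the image of this function is null in $\mathbb R^p$.

The set of $(\alpha,u_1,\dots,u_4)$ admitting such a $v$ is $\sigma$-compact, so Fubini's theorem applies. For almost every $\alpha$, the sum $\sum_ia(U_i)$ therefore determines the unordered quadruple almost surely. The inverse is measurable by the Lusin–Souslin theorem.

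The same count, applied to pairs $u\ne v$ and using $2q<p$, shows that $a$ is one-to-one for almost every $\alpha$.

*Step 2: completeness.* Let $\Delta$ satisfy the integral equations in Assumption 3(1). By (S.1) and uniqueness of Laplace transforms,
$$
E\Big\{\Delta\prod_iw_{z_i}(U_i)\ \Big|\ \sum_ia(U_i)\Big\}=0
$$
for every $(z_1,\dots,z_4)$. By Step 1, the symmetrization of $\Delta\prod_iw_{z_i}(u_i)$ vanishes almost everywhere.

Take $z_1=0$, sum over $(z_2,z_3,z_4)$ with weights $(-t)^{3-z_2-z_3-z_4}$, and divide by $\prod_iw_0(u_i)$. Writing $\Delta_i$ for $\Delta$ with $u_i$ in the first position, we get
$$
\sum_{i=1}^4\Delta_i\prod_{l\ne i}\{r(u_l)-t\}=0\quad\text{for all }t.
$$
Set $t=r(u_1)$. Since $r(U)$ has no atoms, the values $r(U_i)$ are almost surely distinct, and so $\Delta=0$.

*Step 3: the instrument.* Let $\eta\neq0$. For $u\ne v$, the equation $\eta^{\mathrm T}\Sigma^{-1}\{a(u)-a(v)\}=0$ defines a proper affine subspace of the matrices $\alpha$. Fubini's theorem and Proposition 1(3) give the last claim. ∎

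## S.8 Proof of Theorem 4

Put $\ell=\Sigma^{-1}a$, and let $\pi_x$ be the law of $U$ given $X=x$. Then $\pi_x(du)\propto e^{x^{\mathrm T}\ell(u)}\pi_0(du)$.

*Step 1: two-point limits.* Fix distinct $u,u'$ in the support of $U$ and $\epsilon>0$. Let $\nu$ be the law placing masses proportional to $1$ and $\epsilon$ on $u$ and $u'$.

Every quartic tilt of $\pi_0$ equals $\pi_x$ for some $x$. For a bounded statistic, the means under all exponential tilts fill the relative interior of its convex support (Brown, 1986, Theorem 3.6). So there are $x_n$ such that the moments of $\pi_{x_n}$ of degrees at most four converge to those of $\nu$.

Any weak limit of $\pi_{x_n}$ gives mean zero to the quartic $v\mapsto|v-u|^2|v-u'|^2$, and has the same mean as $\nu$. It therefore equals $\nu$. By compactness, $\pi_{x_n}\to\nu$ weakly.

*Step 2: four equations.* Let treatment $j$ be null in the true model and treatment $j'$ be null in a competing one. We allow $j=j'$. Fix $\tau\in(0,1)$, and choose $y_n$ with $F_{x_n}(y_n)=\tau$.

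Consider the treatment values $x_n+ie_j+le_{j'}$ for $i,l\in\{0,1\}$, where $e_j$ is the $j$th coordinate vector. At these values, $F_x(y_n)$ depends only on $l$, and $\tilde F_x(y_n)$ depends only on $i$. Along a subsequence they converge to limits $\tau_l$ and $\tilde\tau_i$, with $\tau_0=\tau$. Put
$$
\delta_{il}=\tilde G(\tilde\tau_i\mid\cdot)-G(\tau_l\mid\cdot),\qquad A=e^{\ell_j(u')-\ell_j(u)},\qquad B=e^{\ell_{j'}(u')-\ell_{j'}(u)}.
$$
The two models give the same observed distribution. By Step 1 and joint continuity,
$$
\delta_{il}(u)+\epsilon A^iB^l\,\delta_{il}(u')=0,\qquad i,l\in\{0,1\}. \tag{S.4}
$$
By construction, $\sum_{i,l}(-1)^{i+l}\delta_{il}$ is identically zero. The alternating sum of (S.4) therefore gives
$$
\sum_{i,l}(-A)^i(-B)^l\,\delta_{il}(u')=0. \tag{S.5}
$$

*Step 3: let $\epsilon\to0$.* By (S.4), each $\delta_{il}(u)\to0$. Strict monotonicity gives $\tau_1\to\tau$ and $\tilde\tau_i\to\tilde\tau$, where $\tilde\tau$ solves $\tilde G(\tilde\tau\mid u)=G(\tau\mid u)$. In particular, $\tilde\tau$ does not depend on $u'$. Passing to the limit in (S.5),
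$$
(1-A)(1-B)\,\{\tilde G(\tilde\tau\mid u')-G(\tau\mid u')\}=0.
$$

For fixed $u$, Assumption 4(1) gives $A\ne1$ and $B\ne1$ for almost every $u'$. Thus $\tilde G(\tilde\tau\mid\cdot)=G(\tau\mid\cdot)$ almost everywhere. Integrating against $\pi$ gives $\tilde\tau=\tau$. Hence $\tilde G=G$, and (S.2) identifies $F_x$. ∎

## S.9 Proof of Proposition 4

Let $M$ be the population version of $\hat M$. Each $\Gamma_x$ is uniformly continuous. Passing to almost surely convergent subsequences and using bounded convergence gives $\sup_g|\hat M(g)-M(g)|\to0$ in probability. The true function $g_0=F(y\mid x_0,\cdot)$ has $M(g_0)=0$, so $M(\hat g)\to0$ in probability.

By (S.2) and the assumed continuity of $\pi_{x,z}$, the map $(x,t)\mapsto\Gamma_x(t)$ is continuous. So $M(g)=0$ implies (4) at every $x\in\mathcal X_0$, together with (5). By Theorem 1, $g_0$ is the only zero of $M$.

The set $\{0\le g\le1\}$ is weak-star sequentially compact in $L^\infty(\pi)$, and $M$ is sequentially continuous on it. Hence $M(g_n)\to0$ implies $\pi(g_n)\to\pi(g_0)$. It follows that $\pi(\hat g)\to F_{x_0}(y)$ in probability. Finally, $|\hat\pi(\hat g)-\pi(\hat g)|\le\|\hat\pi-\pi\|\to0$. ∎
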